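\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Free deterministic equivalents to all orders]{Free Deterministic Equivalents to All Orders:\\ Expansions and Z-scores of random matrix models without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
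\keywords{Free probability, free deterministic equivalents, intrinsic freeness, genus expansion, sums of independent random matrices, 2D ARMA model}

\begin{abstract}
We consider a self-adjoint polynomial in bounded deterministic matrices and in a normalized sum of independent random matrices. We assume that the summands have size at most $\eps$ in a subexponential sense, and that the covariance matrix of the entries of the sum has norm at most $\eps^2$. No invariance, flatness or decay of correlations is required. We prove that the expectations and joint moments of smooth functions of such a matrix have an asymptotic expansion to every order in $\eps$, with constants independent of the dimension. Each term is a finite sum of explicit expressions in the free deterministic equivalent and in finitely many cumulant tensors. The proof replaces the Euler characteristic of the genus expansion by the number of turning points of a height function.

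As an application we obtain free deterministic equivalent Z-scores when $\eps$ is at most a negative power of the dimension and the noise is linear in smooth functions of independent Gaussian variables. They are asymptotically normal under an explicit lower bound on the variance. No fixed order of the expansion suffices for this. An application to 2D ARMA models is given.
\end{abstract}

\maketitle

\section{Introduction}

A goodness of fit test for a random matrix model $X$ compares a statistic $\Tr f(X)$ with its mean, on the scale of its standard deviation. Free probability supplies an approximation of the mean, but its error can be much larger than the standard deviation. This paper computes the corrections, to all orders, for models which have no symmetry.

\subsection{Compound Wishart matrices}
Hasegawa, Sakuma and Yoshida \cite{HSY} tested moving-average models by means of the limiting fluctuations of compound Wishart matrices $Z^TDZ$. Hayase \cite{Ha} removed the need for a limiting spectrum of $D$. He standardized $\Tr (Z^TDZ)^\ell$ by quantities computed from the \emph{free deterministic equivalent} (FDE) of Speicher and Vargas \cite{SV}, applied the resulting FDE Z-score to two dimensional autoregressive moving-average (2D ARMA) models, and proposed to extend it to other random matrix models.

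His proof rests on Redelmeier's genus expansion \cite{Re}. The size of each term is read off from the Euler characteristic of a surface, and the centering consists of the spheres and the projective planes. This is possible because $Z$ has i.i.d.\ Gaussian entries. For a general covariance structure the terms are arbitrary tensor contractions, and the Euler characteristic no longer gives their size.

\subsection{Fluctuation of random matrices}
Asymptotic normality around the true mean is known in great generality, for instance through Chatterjee's second order Poincar\'e inequality \cite{Ch}, which does not evaluate the mean or the variance. For correlated matrices of mean-field type see the recent work of Erd\H{o}s and Lee \cite{EL}.

Outside the mean-field regime the centering becomes the main difficulty. For a $d\times d$ band matrix of width $b$, the standard deviation of $\Tr f(X)$ is typically of order $\sqrt{d/b}$, while the mean contains terms of order $d$, $d/b$, $d/b^2$, and so on. If $b=d^{\delta}$, the number of terms that matter grows without bound as $\delta\to0$.

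\subsection{Asymptotic expansions}
Expansions to all orders for smooth test functions are known for invariant ensembles. We mention one-matrix models \cite{EM}, the GUE \cite{HT12}, polynomials in GUE and deterministic matrices (Parraud \cite{Pa}), and polynomials with matrix coefficients in the classical ensembles (Chen, Garza-Vargas and van Handel \cite{CGvH}). Corrections of high order have also been constructed for particular non-invariant models, such as sparse Erd\H{o}s--R\'enyi graphs \cite{HLY}.

For arbitrary structure, the basic result is the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel. If $X$ is a normalized Gaussian matrix and $v^2$ is the norm of the covariance matrix of its entries, then the FDE gives $\E\tr f(X)$ up to $O(v^2)$ \cite[Corollary~2.9]{BBvH}. Brailovskaya and van Handel \cite{BvH} extended this theory to sums of independent matrices. These theorems identify the leading term. To our knowledge no expansion to all orders was known in this generality, even in the Gaussian case.

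\subsection{Free deterministic equivalents}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

\begin{defn}\label{def_model}
Let $g\geq1$ be an integer and $0<\eps\le1$. A \emph{model of type $(g,\eps)$} is a $d\times d$ random matrix $X=P(W)$ of the following form.
\begin{enumerate}
\item $W=\sum_iZ_i$ is a finite or countable sum of independent, centered, self-adjoint random matrices. For all $H\in M_d(\C)$ and all integers $p\geq0$,
\begin{gather}
\E|\Tr(WH)|^2\le\eps^2\|H\|_2^2,\label{cond_v}\\
\sup_i\E\|Z_i\|^p\le p!\,\eps^p,\qquad
\Big\|\sum_i\E\big[\|Z_i\|^pZ_i^2\big]\Big\|\le p!\,\eps^p.\label{cond_R}
\end{gather}
\item $P(x)$ is a formally self-adjoint sum of at most $g$ monomials $D_0xD_1\cdots xD_k$, with $k\le g$ and with deterministic $D_j\in M_d(\C)$ of norm at most $1$.
\end{enumerate}
Write $\E[W\otimes W]=\sum_\alpha A_\alpha\otimes A_\alpha$ with finitely many self-adjoint $A_\alpha$, and let $(s_\alpha)$ be a free standard semicircular family with trace $\tau$. The \emph{FDE} of $X$ is
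\[
X^\Box:=P\Big(\sum_\alpha A_\alpha\otimes s_\alpha\Big),
\]
where $D_j$ acts as $D_j\otimes1$. Its spectrum $\Sigma$ lies in $[-R,R]$, where $R:=g2^g$.
\end{defn}

This is the version of the FDE used in \cite{BBvH}. The case $p=0$ of \eqref{cond_R} is the normalization $\|\E W^2\|\le1$. Given this, \eqref{cond_R} holds if $\|Z_i\|\le\eps$ almost surely. If $Z_i=\xi_iB_i$, with deterministic $B_i$ and uniformly subexponential $\xi_i$ of variance one, then \eqref{cond_v} implies $\|B_i\|\le\eps$, and so \eqref{cond_R} follows after multiplying $\eps$ by a constant.

Several noise matrices, possibly rectangular, can be placed as blocks of one $W$. Thus the definition covers, after normalization, compound Wishart matrices, polynomials in Wigner and deterministic matrices, and matrices filled with a linear random field with summable kernel. Band matrices of width $b$, and centered adjacency matrices of inhomogeneous random graphs with maximal expected degree $b$, have $\eps=O(b^{-1/2})$.

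\subsection{Our results}
For $T\in M_d(\C)^{\otimes r}$ let $\|T\|_\vee$ be the supremum of $|\langle u_1\otimes\dots\otimes u_r,T(u_1'\otimes\dots\otimes u_r')\rangle|$ over unit vectors. It is the operator norm if $r=1$, and it dominates $|\tr^{\otimes r}T|$, where $\tr=\Tr/d$. Test functions are real, and
\[
|f|_m:=\max_{0\le j\le m}\ \sup_{x\in\R}\ (1+|x|)^{-m}|f^{(j)}(x)|.
\]
We denote by $M(z)$ the matrix-valued Cauchy transform of the linearized FDE, and by $\kappa_p(W)$ the cumulant tensors of $W$; see Section~2. Here is the main theorem.

\begin{thm}\label{thm_main}
Let $X$ be a model of type $(g,\eps)$ and let $r\geq1$. There are multilinear maps $\nu_k\colon C^\infty(\R)^r\to M_d(\C)^{\otimes r}$, $k\geq0$, with the following properties.
\begin{enumerate}
\item $\nu_k$ is a distribution supported on $\Sigma^r$, and with $m_k:=34k+10r$,
\[
\|\nu_k(f_1,\dots,f_r)\|_\vee\le C(g,k,r)\,\eps^k\prod_{j}\|f_j\|_{C^{m_k+1}[-2R,2R]}.
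\]
For $r=1$ we have $\nu_0(f)=(\id\otimes\tau)f(X^\Box)$.
\item The Cauchy transform of $\nu_k$ is $\sum_{s\in\mathcal S_{k,r}}\Phi_s(z_1,\dots,z_r)$. The set $\mathcal S_{k,r}$ is finite and depends only on $k$ and $r$. Each $\Phi_s$ is an explicit rational expression (Definition~\ref{def_Phi}) in $M(z_1),\dots,M(z_r)$ and $\kappa_2(W),\dots,\kappa_{k+2}(W)$.
\item For every $K\geq0$, every integer $m\geq220(K+r)$, and all smooth $f_j$ with $|f_j|_m<\infty$,
\[
\Big\|\E\big[f_1(X)\otimes\dots\otimes f_r(X)\big]-\sum_{k=0}^K\nu_k(f_1,\dots,f_r)\Big\|_\vee
\le C(g,m)\,\eps^{K+1}\prod_{j}|f_j|_m.
\]
\end{enumerate}
\end{thm}

No relation between $\eps$ and $d$ is assumed. Since the required smoothness is linear in $K$, the expansion also reaches any power of $\eps$ for test functions varying on a scale $\eps^c$ with $c<1/220$. We have not optimized the numerical constants; for the classical ensembles \cite{Pa,CGvH} need much less smoothness.

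\begin{defn}
The \emph{FDE mean, variance and Z-score of order $K$} are
\begin{gather*}
\mu_K^\Box(f):=\sum_{k\le K}\Tr\nu_k(f),\qquad
\Var_K^\Box(f):=\sum_{k\le K}\Tr^{\otimes2}\nu_k(f,f)-\mu_K^\Box(f)^2,\\
\mathcal Z_K^\Box(f):=\frac{\Tr f(X)-\mu_K^\Box(f)}{\sqrt{\Var_K^\Box(f)}}.
\end{gather*}
Real parts of the traces are understood, and the last definition requires $\Var^\Box_K(f)>0$.
\end{defn}

Let $\mathcal L(c)$ be the class of centered random variables of variance one which have the law of $\varphi(\gamma)$, where $\gamma$ is standard normal, $\varphi\in C^2$ and $|\varphi'|,|\varphi''|\le c$. Call a smooth $f$ \emph{tempered} if $|f|_m<\infty$ for all large $m$. Polynomials are tempered.

\begin{thm}\label{thm_Z}
Let $X$ be a model of type $(g,\eps)$ with $Z_i=\xi_iB_i$, where $\xi_i\in\mathcal L(c)$ and $B_i$ is deterministic. Put $\rho=0$ if all $\xi_i$ are Gaussian, and $\rho=\sup_i\|B_i\|_1$ otherwise. Assume that $\eps\le d^{-\delta}$ for some $\delta>0$, and let $K\geq2+2/\delta$. If $f$ is tempered and $\Var_K^\Box(f)>0$, then
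\[
d_{\mathrm{TV}}\big(\mathcal Z_K^\Box(f),\mathrm{Normal}(0,1)\big)\le C(g,c,\delta,K,f)\,\frac{\sqrt d\,\eps\,(\eps^2+\rho)}{\Var_K^\Box(f)}.
\]
\end{thm}

The normal approximation here comes from \cite{Ch}; what is new is the centering and the scale. Proposition~\ref{prop_needed} shows that $K$ has to grow as $\delta\to0$.

\subsection{Our method}
We write moments as sums over partitions, and we sum the noncrossing parts and the ladders exactly. What is left of a partition is its \emph{skeleton}. We bound the value of a skeleton by contracting its tensors in the order given by a height function, and every turning point of that function gains a factor $\eps$. The key fact (Proposition~\ref{prop_finite}) is that one can always gain a number of factors proportional to the length of the skeleton. It takes over the role of the bound $\chi\le2$ on the Euler characteristic in \cite{Ha}.

Several ingredients are borrowed. Skeletons, and the principle that each departure from a ladder costs a small factor, appear for lattice models in \cite{ESY,EK}; see also \cite{So}. The gain from a single crossing is the inequality \cite[(1.12)]{BBvH}. Bounding a contraction through an acyclic orientation is an idea of Mingo and Speicher \cite{MS}, and our height functions are a variant of the $st$-numberings of \cite{LEC}. Cumulants of independent matrix sums are used in \cite{BvH}, and linearization in \cite{HT05}. The passage from polynomials to smooth functions follows \cite{CGTvH,CGvH}.

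\subsection*{Organization}
Section~2 collects facts on cumulants, linearization and partitions. Theorem~\ref{thm_main} is proved in Section~3, and Theorem~\ref{thm_Z} in Section~4. Section~5 treats 2D ARMA models, and Section~6 concludes.

\section{Preliminary}

\subsection{Cumulants}
For a random matrix $Z$, let $\kappa_p(Z)$ be the $p$-fold tensor whose entries are the joint classical cumulants of $p$ entries of $Z$. It is symmetric in its $p$ legs, and
\begin{equation}\label{eq_cumulant}
\kappa_p(Z)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\ \E\big[Z^{\pi(1)}\otimes\dots\otimes Z^{\pi(p)}\big].
\end{equation}
Here $\pi$ runs over the partitions of $[p]=\{1,\dots,p\}$, $\pi(j)$ is the block of $j$, and the $Z^{V}$, $V\in\pi$, are independent copies of $Z$. Note that $\sum_\pi(|\pi|-1)!\le p^p$.

By \eqref{cond_R}, $\sum_i\E\|Z_i\|^p<\infty$ for all $p\geq2$. By Rosenthal's inequality $\sum_iZ_i$ converges in every $L^p$, and so $\kappa_p(W)=\sum_i\kappa_p(Z_i)$. The moment-cumulant formula writes $\E[W^{\otimes n}]$ as a sum over the partitions of $[n]$ without singletons, with $\kappa_{|V|}(W)$ placed at the positions of each block $V$.

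\subsection{Linearization}
For each monomial $D_0xD_1\cdots xD_k$ of $P$, draw a directed cycle of length $2k+1$ and label its edges by the successive factors. Glue these cycles at their initial vertex, called $0$. The weighted adjacency matrix of this graph has the form $L(x)=L_0+E\otimes x$. Here $E$ is a $0$--$1$ matrix with at most $g^2$ ones, no two in the same row or column. Put $\hat Z_i=E\otimes Z_i$, $\hat A_\alpha=E\otimes A_\alpha$ and $\hat\kappa_p=\kappa_p(E\otimes W)$, so that $\hat\kappa_2=\sum_\alpha\hat A_\alpha\otimes\hat A_\alpha$. By \eqref{cond_v} and \eqref{cond_R},
\begin{equation}\label{eq_A}
\Big\|\sum_\alpha\hat A_\alpha\hat A_\alpha^*\Big\|\le1,\qquad
\Big\|\sum_\alpha\hat A_\alpha^*\hat A_\alpha\Big\|\le1,\qquad
\sup_{\sum|c_\alpha|^2=1}\Big\|\sum_\alpha c_\alpha\hat A_\alpha\Big\|_2\le g\eps.
\end{equation}

Let $\Lambda(z)=\mathrm{diag}(z,1,\dots,1)\otimes I_d$ and $G_0(z)=(\Lambda(z)-L_0)^{-1}$. As a formal power series in $1/z$,
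\begin{equation}\label{eq_walk}
(\Lambda(z)-L(x))^{-1}=\sum_{n\geq0}G_0(z)\big[(E\otimes x)G_0(z)\big]^n
\end{equation}
is a sum over walks, in which each visit to $0$ contributes $1/z$. Its $(0,0)$ block is $\sum_\ell z^{-\ell-1}P(x)^\ell$, monomial by monomial. A walk uses at most $g$ letters $x$ between visits to $0$. Hence, whatever matrices are substituted for the $n$ letters $x$, the $n$-th term of \eqref{eq_walk} vanishes at $z=\infty$ to order at least $n/g-1$, and
\begin{equation}\label{eq_vanish}
\text{its $(0,0)$ block vanishes to order at least $n/g+1$.}
\end{equation}
In particular, each coefficient of the formal series below is a finite sum.

Put
\[
G(z)=\Big(\Lambda(z)-L_0-\sum_\alpha\hat A_\alpha\otimes s_\alpha\Big)^{-1},\qquad M(z)=(\id\otimes\tau)G(z).
\]
The part of $L$ away from the vertex $0$ is nilpotent, and the Schur complement at $0$ is $z-X^\Box$. So $G$ is analytic on the connected set $(\C\cup\{\infty\})\setminus\Sigma$, and
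\begin{equation}\label{eq_G}
\|G(z)\|\le C(g)\big(1+\dist(z,\Sigma)^{-1}\big).
\end{equation}
By the free Wick formula \cite{NS}, $M$ is obtained from \eqref{eq_walk} by summing over the noncrossing pairings of the factors $E\otimes x$, with $\hat\kappa_2$ on each pair. Splitting at the partner of the first factor gives the Dyson equation
\begin{equation}\label{eq_dyson}
\Big(\Lambda(z)-L_0-\sum_\alpha\hat A_\alpha M(z)\hat A_\alpha\Big)M(z)=1.
\end{equation}

For a finite sequence $I=(\alpha_1,\dots,\alpha_k)$ with $k\geq0$, let $\tilde I$ be its reversal and put
\[
Y_I(z)=M(z)\hat A_{\alpha_1}M(z)\cdots\hat A_{\alpha_k}M(z).
\]
The next lemma is a form of the familiar product formula for Green functions on trees.

\begin{lem}\label{lem_fock}
The map $z\mapsto(Y_I(z))_I$ is analytic on $(\C\cup\{\infty\})\setminus\Sigma$ with values in the square summable families. Both $\|\sum_IY_I^*Y_I\|$ and $\|\sum_IY_IY_I^*\|$ are at most $\|G(z)\|^2$.
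\end{lem}

\begin{proof}
Realize $s_\alpha=l_\alpha+l_\alpha^*$ on the full Fock space with orthonormal basis $(e_I)$, where $l_\alpha e_I=e_{\alpha I}$ and $\tau$ is the state given by $e_\emptyset$. For a vector $u$, apply $G^{-1}$ to the formal series $\sum_IY_Iu\otimes e_I$. Since $Y_{\beta J}=M\hat A_\beta Y_J$, the component of the result at $e_{\alpha I}$ is
\[
\Big(\Lambda-L_0-\sum_\beta\hat A_\beta M\hat A_\beta\Big)Y_{\alpha I}u-\hat A_\alpha Y_Iu,
\]
which vanishes by \eqref{eq_dyson}. In the same way the component at $e_\emptyset$ is $u$. Therefore
\[
G(z)(u\otimes e_\emptyset)=\sum_IY_I(z)u\otimes e_I.
\]
Each component of this identity holds for the expansions at infinity, hence for all $z\notin\Sigma$. This proves analyticity and the first bound. The same computation for the adjoint gives $G(z)^*(u\otimes e_\emptyset)=\sum_IY_{\tilde I}(z)^*u\otimes e_I$, which proves the second bound.
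\end{proof}

\subsection{Words and skeletons}

\begin{defn}\hfill
\begin{enumerate}
\item A \emph{word} of length $n\geq0$ is a partition of the set of \emph{positions} $[n]$. We write it as a string with one letter for each block, as in $abab$.
\item If $\{x,\bar x\}$ is a block of size two, we call it a \emph{pair} and call $\bar x$ the \emph{partner} of $x$. The smaller position is the \emph{opener} and the larger is the \emph{closer}. Positions outside pairs are \emph{marks}.
\item The \emph{gaps} are the sets $\{x,x+1\}$ with $0\le x\le n$. Those contained in $[n]$ are \emph{inner}. A word is \emph{reduced} if no pair is a gap.
\item An inner gap $\{x,y\}$ of a reduced word is \emph{flat} if $x$ and $y$ have partners and $\{\bar x,\bar y\}$ is also a gap. The latter is its \emph{twin}.
\item A \emph{skeleton} is a reduced word in which no two consecutive gaps are flat.
\end{enumerate}
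\end{defn}

Every word leads to a skeleton in two steps.

\emph{Reduction.} Delete pairs of adjacent positions as long as there are any. Two such pairs are disjoint, so the result does not depend on the order. The words which lead to a given reduced word are obtained, once each, by inserting a noncrossing pairing, possibly empty, into each of its gaps.

\emph{Shortening of ladders.} In a reduced word, the two ends of a flat gap are both openers or both closers, since otherwise their partners lie on opposite sides of the gap. Let $x,x+1,\dots,x+k$ span a maximal run of flat gaps. Their partners are consecutive, in the same or in the opposite order, and span a second maximal run, disjoint from the first. Delete the pairs through $x+1,\dots,x+k-1$. The two runs become twin gaps, and the flatness of every other gap is unchanged. Doing this for all runs gives a skeleton. Conversely, the reduced words with a given skeleton are obtained, once each, as follows. For each couple of twin gaps, insert a string of $j\geq0$ new letters into one gap. Insert the same string into its twin if the couple reads $ab\cdots ab$, and the reversed string if it reads $ab\cdots ba$.

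\section{Free deterministic equivalents to all orders}

\subsection{The order of a skeleton}

\begin{defn}
Let $w$ be a word of length $n$ and let $h\colon[n]\to\R$ be injective. Put $h(0)=-\infty$ and $h(n+1)=+\infty$. A position $x\in[n]$ is a \emph{peak} if $h(x)>h(x\pm1)$, and a \emph{valley} if $h(x)<h(x\pm1)$. Peaks and valleys are \emph{turning points}. We call $h$ a \emph{height function} if every peak has a higher partner and every valley has a lower partner. In particular, marks are not turning points.

Let $t(w)$ be the largest number of turning points of a height function. It is defined because every increasing function is a height function. The \emph{order} of a skeleton $s$ is
\[
\ord(s):=t(s)+\sum_{V\in s,\ |V|\geq3}(|V|-2).
\]
Let $\mathcal S_{k,r}$ be the set of skeletons of order $k$ with exactly $r-1$ singletons.
\end{defn}

A nonempty reduced word $w$ without marks contains an opener $x$ followed by a closer $x+1$ of a different pair. Exchanging the values of the identity function at these two positions gives a height function. Hence
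\begin{equation}\label{eq_two}
t(w)\geq2\quad\text{for such a word.}
\end{equation}

For a reduced word $w$, let $\beta(w)$ be the number of inner gaps which are not flat. A \emph{closed factor} is a nonempty interval of positions which is a union of blocks.

\begin{lem}\label{lem_greedy}
Let $u$ be a nonempty reduced word without marks which has no closed factor other than itself. Then $\beta(u)\le14\,t(u)$.
\end{lem}

\begin{proof}
Put new symbols $S$ and $T$ at the positions $0$ and $n+1$. Let $\Gamma$ be the multigraph whose vertices are $S$, $T$ and the letters of $u$, with one edge for each gap, joining the symbols at its two ends. It has no loops, and every letter has degree four. The graphs $\Gamma-S$ and $\Gamma-T$ are connected. For a letter $a$, write $u=u_1au_2au_3$. The factor $u_2$ is nonempty and not closed, so it shares a letter with $u_1$ or $u_3$. Hence
\begin{equation}\label{eq_conn}
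\text{every component of $\Gamma-a$ contains $S$ or $T$.}
\end{equation}

\emph{Step 1: an ordering of the letters.} Start from the set $U$ of all vertices except $S$. We remove the letters one at a time, keeping the graph induced on $U$ connected. Call a letter $a\in U$ \emph{removable} if it has a neighbor outside $U$ and $U-a$ is connected.

A removable letter exists as long as $U\neq\{T\}$. Indeed, some letter of $U$ has a neighbor outside $U$, because $\Gamma-T$ is connected. Among these letters choose $a$ so that the component of $T$ in $U-a$ is largest. Suppose $U-a$ has another component. By \eqref{eq_conn} it contains a letter $a'$ with a neighbor outside $U$. The component of $T$ in $U-a'$ contains both the previous one and $a$, a contradiction.

We follow this rule: \emph{remove a removable letter of odd degree in $U$ if there is one, and otherwise any removable letter.} Call a letter \emph{odd} if its degree in $U$ is odd when it is removed.

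Give both positions of a letter the time of its removal as height. Adjacent positions get different heights. Each letter has an earlier and a later neighbor, where $S$ counts as first and $T$ as last. So its two positions are not both peaks and not both valleys. We can therefore separate their heights slightly, so that a peak lies below its partner and a valley above its partner. This gives a height function. Let $t_0\le t(u)$ be its number of turning points.

A turning point has zero or two higher neighboring positions, and any other position has one. So every odd letter contains a turning point, and there are at most $t_0$ odd letters.

\emph{Step 2: multiple edges.} Consider an inner gap which is not flat and whose edge has a parallel edge. The two gaps share a position, since otherwise they would be twins. They therefore form a factor $aba$, whose middle position is a turning point. There are at most $2t_0$ such gaps.

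\emph{Step 3: simple edges.} Let the letters $a$ and $b$ be joined by exactly one edge, with $a$ removed first. The degree of $b$ in $U$ drops by one when $a$ is removed. So it is odd either just before or just after this removal. Let $U'$ be the corresponding set. As this degree is less than four, $b$ has a neighbor outside $U'$.

Suppose $b$ is removable from $U'$. By the rule, the letter actually removed from $U'$ is odd. This letter is $a$ or the one removed right after $a$. That leaves at most $2t_0$ choices of $a$, each with at most three edges to later vertices. So there are at most $6t_0$ such edges.

Suppose $b$ is not removable from $U'$. Then $U'-b$ is disconnected. Since $b$ has degree at most three in $U'$, it is an end of a bridge $e$ of $U'$. Let $c$ be the end of $e$ on the side which does not contain $T$. Because $U$ stays connected, $c$ is the last vertex of that side to be removed, and $e$ is then its only edge in $U$. Thus $c$ is odd, and $b$ is either $c$ or the unique later neighbor of $c$. That leaves at most $2t_0$ choices of $b$, each with at most three edges to earlier vertices. So there are again at most $6t_0$ such edges.

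Altogether $\beta(u)\le2t_0+6t_0+6t_0$.
\end{proof}

\begin{lem}\label{lem_beta}
A reduced word $w$ with $q$ marks satisfies $\beta(w)\le17\,t(w)+5q$.
\end{lem}

\begin{proof}
Neither $\beta$ nor $t$ depends on how the marks are grouped, so we may assume that they are singletons. We use induction on the length, the empty word being trivial. Let $u$ be a shortest closed factor. It is either a single mark or a word as in Lemma~\ref{lem_greedy}. Write
\[
w=w_1\,(c_k\cdots c_1)\,u\,(c_1\cdots c_k)\,w_2
\]
with $k\geq0$ maximal, and put $w'=w_1w_2$. By maximality $w'$ is reduced.

Take optimal height functions of $w'$ and of $u$. Insert the three middle factors at the junction of $w_1$ and $w_2$, with heights passing monotonically from one side to the other, except that inside $u$ we use a small copy of its height function. If the heights decrease across the junction, use the negative of that function. Negation exchanges peaks with valleys and higher with lower, so in both cases the result is a height function of $w$. Hence
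\begin{equation}\label{eq_super}
t(w)\geq t(w')+t(u).
\end{equation}

A gap inside $u$ is flat in $w$ if it is flat in $u$. The gaps inside the two strings of $c$'s are flat. At most four inner gaps lie between the five factors. A gap inside $w_1$ or $w_2$ which is flat in $w'$ is flat in $w$, unless its twin in $w'$ is the junction, and this happens for at most one gap. Hence
\[
\beta(w)\le\beta(w')+\beta(u)+5.
\]
If $u$ is a mark, then $\beta(u)=0$ and $w'$ has $q-1$ marks. Otherwise $\beta(u)+5\le17\,t(u)$ by Lemma~\ref{lem_greedy} and \eqref{eq_two}. In both cases the claim follows from \eqref{eq_super} and the induction hypothesis.
\end{proof}

\begin{prop}\label{prop_finite}
The length $n$ of any $s\in\mathcal S_{k,r}$ satisfies $n+1\le m_k=34k+10r$. In particular $\mathcal S_{k,r}$ is finite.
\end{prop}

\begin{proof}
No two consecutive gaps are flat, so $n-1\le2\beta(s)+1$. Since $|V|\le3(|V|-2)$ for $|V|\geq3$, the number of marks is $q\le r-1+3(k-t(s))$. By Lemma~\ref{lem_beta}, $n+1\le34\,t(s)+10q+3\le34k+10r$.
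\end{proof}

\subsection{The value of a skeleton}
The $r-1$ singletons of a word cut it into $r$ \emph{segments}. If the $j$-th segment has $n_j$ positions, it has $n_j+1$ gaps, and $\sum_j(n_j+1)=n+1$.

\begin{defn}\label{def_Phi}
For $s\in\mathcal S_{k,r}$ and $z_1,\dots,z_r\notin\Sigma$, define $\Phi_s(z_1,\dots,z_r)\in M_d(\C)^{\otimes r}$ as follows.
\begin{enumerate}
\item For each block $V$ with $|V|\geq2$, put the legs of $\hat\kappa_{|V|}$ at the positions of $V$.
\item Put $M$ into each gap which is not flat.
\item Put $Y_I,Y_I$ into each couple of twin gaps of the form $ab\cdots ab$, and $Y_I,Y_{\tilde I}$ into each couple of the form $ab\cdots ba$. Sum over $I$, separately for each couple.
\item In the $j$-th segment evaluate all functions at $z_j$, multiply from left to right, and take the $(0,0)$ block. Take the tensor product over $j$.
\end{enumerate}
\end{defn}

For example, $aaa$ has order one, $abab$ has order two, and
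\[
\Phi_{aaa}=\sum_i\E\big[M\hat Z_iM\hat Z_iM\hat Z_iM\big]_{00},\qquad
\Phi_{abab}=\sum_{\alpha,\beta,I}\big[M\hat A_\alpha Y_I\hat A_\beta M\hat A_\alpha Y_I\hat A_\beta M\big]_{00}.
\]
By Lemma~\ref{lem_fock} the sums over $I$ converge absolutely, and $\Phi_s$ is analytic in each variable off $\Sigma$, including at infinity. These sums have a closed form. The matrix $\mathsf M=M(z)\otimes M(z')$ is invertible by \eqref{eq_dyson}, so the convergence gives
\begin{equation}\label{eq_ladder}
\sum_IY_I(z)\otimes Y_I(z')=\sum_{j\geq0}(\mathsf M\hat\kappa_2)^j\,\mathsf M=(1-\mathsf M\hat\kappa_2)^{-1}\mathsf M.
\end{equation}
The sum $\sum_IY_I\otimes Y_{\tilde I}^T$ is given by the same formula, with the second factors of $\mathsf M$ and $\hat\kappa_2$ transposed. Thus $\Phi_s$ is rational in the $M(z_j)$ and $\kappa_2(W),\dots,\kappa_{k+2}(W)$. For fixed $g,k,r$ it can be evaluated from them in a number of arithmetic operations polynomial in $d$.

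\begin{lem}\label{lem_value}
If $s\in\mathcal S_{k,r}$ has length $n$, then, with $0^0=1$,
\[
\|\Phi_s(z_1,\dots,z_r)\|_\vee\le g^nn^{2n}\,\eps^k\prod_{j=1}^r\|G(z_j)\|^{n_j+1}.
\]
\end{lem}

\begin{proof}
Fix unit vectors $u_j,u_j'$, viewed as vectors in the block $0$, and put the matrix $u_j'u_{j+1}^*$ at the $j$-th singleton. It suffices to bound the operator norm of the product over the whole word.

This product is the contraction of a network with one vertex for each position and each gap. Consecutive vertices share a matrix index. The two positions of a pair share a label $\alpha$, and twin gaps share a label $I$. Choose a height function with $t(s)$ turning points. Give each gap a height strictly between those of its ends, so that all heights are distinct. Direct every shared index upwards. The free left index is incoming and the free right index is outgoing.

Each vertex is now an operator from the tensor product of its incoming spaces to that of its outgoing spaces. The contraction is the composition of these operators, tensored with identities, in the order of increasing height. So its norm is at most the product of their norms.

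Consider a vertex which carries a labelled family $(H_\iota)$. If it is not a turning point, one matrix index enters and the other leaves. Its norm is then $\|\sum H_\iota H_\iota^*\|^{1/2}$ or $\|\sum H_\iota^*H_\iota\|^{1/2}$. At a peak both matrix indices enter and the label leaves, because the partner is higher. At a valley the reverse holds. In these two cases the norm is the supremum of $\|\sum c_\iota H_\iota\|_2$ over unit vectors $c$. By \eqref{eq_A} and Lemma~\ref{lem_fock}, a turning point contributes at most $g\eps$, any other paired position at most $1$, a singleton $1$, and a gap of the $j$-th segment at most $\|G(z_j)\|$.

It remains to fit a block of size $p\geq3$ into the network. None of its positions is a turning point. Expand $\hat\kappa_p=\sum_i\kappa_p(\hat Z_i)$ by \eqref{eq_cumulant} and fix $\pi$. The corresponding term is $\int H_1\otimes\dots\otimes H_p\,d\mu$, where $\int d\mu$ stands for $\sum_i\E$ and $H_j=E\otimes Z_i^{\pi(j)}$. We number the positions of the block by increasing height. Put $\lambda=\prod_{1<j<p}\|Z_i^{\pi(j)}\|$. Divide each $H_j$ with $1<j<p$ by $\|Z_i^{\pi(j)}\|$, with $0/0=0$, and multiply $H_1$ and $H_p$ by $\lambda^{1/2}$. This does not change the term.

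Join successive positions of the block by an edge carrying $L^2(\mu)$. The middle positions act as multiplication operators of norm at most one. The squared norm at each of the two extreme positions is $\|\int\lambda H_jH_j^*\,d\mu\|$ or $\|\int\lambda H_j^*H_j\,d\mu\|$. By the independence of the copies and \eqref{cond_R}, this is at most $\eps^{p-2}\prod_{V\in\pi}p_V!\le(p-2)!\,\eps^{p-2}$, where $p_V$ is the number of middle positions in $V$. After summing over $\pi$, the block contributes at most $p^{2p}\eps^{p-2}$. Multiplying all contributions proves the lemma.
\end{proof}

\subsection{Polynomial test functions}

\begin{defn}\label{def_nu}
Let $f_1,\dots,f_r$ be polynomials. Expand $f_1(X)\otimes\dots\otimes f_r(X)$ into monomials in $W$, and apply the moment-cumulant formula to its expectation. Each term determines a word, whose positions are the letters $W$ and the $r-1$ tensor signs, the latter being singletons. Let $\nu_k(f_1,\dots,f_r)$ be the sum of the terms whose skeleton has order $k$.
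\end{defn}

Thus $\E[f_1(X)\otimes\dots\otimes f_r(X)]=\sum_k\nu_k(f_1,\dots,f_r)$ for polynomials, and the sum is finite.

\begin{lem}\label{lem_contour}
For polynomials $f_j$ and contours surrounding $[-R,R]$,
\[
\nu_k(f_1,\dots,f_r)=\sum_{s\in\mathcal S_{k,r}}\oint\!\cdots\!\oint\Phi_s(z_1,\dots,z_r)\prod_{j}\frac{f_j(z_j)\,dz_j}{2\pi i}.
\]
A skeleton with $n_j>g\deg f_j$ for some $j$ contributes zero.
\end{lem}

\begin{proof}
By \eqref{eq_walk}, the formal series $\sum\nu_k(x^{\ell_1},\dots,x^{\ell_r})\prod_jz_j^{-\ell_j-1}$ is a sum over all words whose skeleton lies in $\mathcal S_{k,r}$, with the tensors $\hat\kappa$ on the blocks and $G_0$ in every gap. We sum in the two steps of Section~2.3. Summing over the noncrossing insertions leaves the reduced words, with $M$ in every gap. Summing over the strings inserted into twin gaps then produces the factors $Y_I$ of Definition~\ref{def_Phi}. So the series is the expansion of $\sum_s\Phi_s$ at infinity, which is the first claim. If $n_j>g\deg f_j$, then $f_j(z_j)\Phi_s=O(z_j^{-2})$ by \eqref{eq_vanish}, and the integral over $z_j$ vanishes.
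\end{proof}

\begin{lem}\label{lem_master}
There are constants $C$ and $C_0$, depending only on $g$ and $r$, such that for all $k\geq0$, $\ell\geq1$ and all polynomials $f_j$ of degree at most $\ell$,
\begin{equation}\label{eq_master}
\|\nu_k(f_1,\dots,f_r)\|_\vee\le C\,(C_0\ell)^{40r}\big(\eps(C_0\ell)^{136}\big)^k\prod_j\sup_{[-2R,2R]}|f_j|.
\end{equation}
Moreover $\|\E X^q\|\le C(g,q)$ for every $q\geq1$, and
\begin{equation}\label{eq_moment}
\|\E X^q\|\le C\,(3R)^q\quad\text{if }\ \eps(C_0q)^{136}\le\tfrac12.
\end{equation}
\end{lem}

\begin{proof}
In Lemma~\ref{lem_contour} use the ellipse $z=2R\cos(\theta-i/\ell)$, $0\le\theta\le2\pi$. On it $|f_j|\le e\sup_{[-2R,2R]}|f_j|$ by Bernstein's lemma. If $|\sin\theta|\geq1/2$, then $|\mathrm{Im}\,z|\geq1/\ell$. Otherwise $|\mathrm{Re}\,z|\geq\sqrt3R\geq R+1$. So $\|G(z)\|\le C\ell$ on the ellipse by \eqref{eq_G}.

Only skeletons of length $n\le rg\ell+r$ contribute, and there are at most $n^n$ words of length $n$. By Lemma~\ref{lem_value}, the skeletons of length $n$ contribute at most $C\prod_j\sup|f_j|$ times
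\[
\eps^kg^nn^{3n}(C\ell)^{n+1}\le\eps^k(C_0\ell)^{4(n+1)}
\]
for a suitable $C_0\geq2$. By Proposition~\ref{prop_finite} we need only sum over $n+1\le34k+10r$, which gives \eqref{eq_master}.

Now apply the case $r=1$ to $f(x)=x^q$, enlarging the constants if necessary. Only orders $k\le gq$ occur, which gives the bound $C(g,q)$. Under the condition in \eqref{eq_moment} the sum over $k$ is geometric, and is at most $Cq^{40}(2R)^q\le C'(3R)^q$.
\end{proof}

\subsection{Smooth test functions}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Put $\Psi_k=\sum_{s\in\mathcal S_{k,r}}\Phi_s$. By Proposition~\ref{prop_finite}, Lemma~\ref{lem_value} and \eqref{eq_G}, we have $\|\Psi_k\|_\vee\le C\eps^k\prod_j\dist(z_j,\Sigma)^{-m_k}$ on bounded sets. Fix a smooth $\chi$ supported in $(-2R,2R)$ and equal to one near $[-R,R]$. The almost analytic extension
\[
\tilde f(x+iy)=\chi(x)\chi(y)\sum_{j=0}^{m_k}f^{(j)}(x)\frac{(iy)^j}{j!}
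\]
satisfies $|\bar\partial\tilde f(z)|\le C\|f\|_{C^{m_k+1}[-2R,2R]}\dist(z,\Sigma)^{m_k}$. For smooth $f_j$ define
\[
\nu_k(f_1,\dots,f_r)=\Big(-\frac1\pi\Big)^r\int_{\C^r}\Psi_k(z_1,\dots,z_r)\prod_j\bar\partial\tilde f_j(z_j)\,d^2z_j.
\]
For a polynomial $f$ we have $\tilde f-f=O(|y|^{m_k+1})$ near $[-R,R]$. Stokes' theorem outside a thin rectangle around this interval shows that the definition agrees with Lemma~\ref{lem_contour}. The bound in (1) is immediate. If $f_j$ vanishes near $\Sigma$, then $\tilde f_j\Psi_k$ is smooth and compactly supported in $z_j$, so the integral vanishes. By \eqref{eq_two}, $\mathcal S_{0,1}$ contains only the empty word, whose value is $(\id\otimes\tau)(z-X^\Box)^{-1}$. This proves (1). Part (2) follows from Lemma~\ref{lem_contour}, Proposition~\ref{prop_finite} and \eqref{eq_ladder}.

We turn to (3). Assume $|f_j|_m\le1$; constants may depend on $g$ and $m$. For a real function $\phi$ put $N(\phi)=\|\E\phi(X)^{2r}\|^{1/2r}$. For unit vectors, Jensen's inequality gives $|\langle u,\phi(X)u'\rangle|^{2r}\le\langle u',\phi(X)^{2r}u'\rangle$. So by H\"older's inequality
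\begin{equation}\label{eq_holder}
\big\|\E[\phi_1(X)\otimes\dots\otimes\phi_r(X)]\big\|_\vee\le\prod_jN(\phi_j).
\end{equation}
By Lemma~\ref{lem_master}, $N(f_j)\le C$. Let $\ell\geq0$ be the largest integer with $\eps(2rC_0\ell)^{136}\le1/2$. If $\ell<m$, then $\eps$ is bounded below by a constant, and (3) follows from \eqref{eq_holder} and (1). So assume $\ell\geq m$. Then $\ell^{-136}\le C\eps$.

Expand $f_j(x)=\sum_{a\geq0}c_{j,a}T_a(x/12R)$ in Chebyshev polynomials on $[-12R,12R]$. We have $|c_{j,a}|\le C(1+a)^{-m}$. Let $p_j$ be the partial sum over $a\le\ell$. We prove (3) for the $p_j$, and then replace $p_j$ by $f_j$ in both of its terms.

First, apply \eqref{eq_master} to Chebyshev polynomials of degrees $a_1,\dots,a_r\le\ell$. The sum over $k>K$ is geometric, and is at most $C\eps^{K+1}\prod_j(1+a_j)^{136(K+1)+40r}$. The exponent is at most $m-2$. Summing against the coefficients gives
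\[
\Big\|\E[p_1(X)\otimes\dots\otimes p_r(X)]-\sum_{k\le K}\nu_k(p_1,\dots,p_r)\Big\|_\vee\le C\eps^{K+1}.
\]

Second, the derivative of order $i$ of $T_a(x/12R)$ is $O(a^i)$ on $[-2R,2R]$ for $a\geq1$. Since $m-m_K-2\geq136(K+1)$,
\[
\|f_j-p_j\|_{C^{m_K+1}[-2R,2R]}\le C\ell^{m_K+2-m}\le C\eps^{K+1}.
\]
By (1), replacing the $p_j$ by the $f_j$ in $\sum_{k\le K}\nu_k$ costs $O(\eps^{K+1})$.

Third, $|T_a(y)|\le|2y|^a$ for $|y|\geq1$, and $|f_j(x)|\le(1+|x|)^m$ with $m\le\ell$. Therefore
\[
|f_j(x)-p_j(x)|\le C\ell^{1-m}+C\Big(\frac{|x|}{6R}\Big)^{\ell}\qquad(x\in\R).
\]
By \eqref{eq_moment} with $q=2r\ell$, we get $N(f_j-p_j)\le C(\ell^{1-m}+2^{-\ell})\le C\eps^{K+1}$. In particular $N(p_j)\le C$. By \eqref{eq_holder}, replacing the $p_j$ by the $f_j$ in the expectation, one at a time, also costs $O(\eps^{K+1})$.
\end{proof}

\section{Free deterministic equivalent Z-scores}

We use the following result of Chatterjee.

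\begin{lem}[{\cite[Theorem~2.2]{Ch}}]\label{lem_Ch}
Let $\xi_i=\varphi_i(\gamma_i)$, $i\le n$, where the $\gamma_i$ are independent standard normal variables, $\varphi_i\in C^2$, $|\varphi_i'|\le c_1$ and $|\varphi_i''|\le c_2$. Let $F$ be a $C^2$ function of $(\xi_i)$ with finite fourth moment and variance $\V[F]>0$. The total variation distance between $F$ and the normal law with the same mean and variance is at most
\[
\frac{2\sqrt5}{\V[F]}\Big[c_1c_2\Big(\E\sum_i|\partial_iF|^4\Big)^{1/2}+c_1^3\big(\E|\nabla F|^4\big)^{1/4}\big(\E\|\nabla^2F\|^4\big)^{1/4}\Big].
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_Z}]
We first show that $\E\|W\|^p\le C(p,\delta)$ for each $p\geq1$. Let $q$ be the least even integer above $\max(p,\log d)$, and apply Lemma~\ref{lem_master} to the model $P(x)=x$. For large $d$ the condition in \eqref{eq_moment} holds, so $\E\|W\|^q\le d\,\|\E W^q\|\le C^q$. For bounded $d$ we use the other moment bound of that lemma.

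Put $F=\Tr f(P(W))$ and $Q=C(1+\|W\|)^C$ with $C$ large. The derivative of $F$ in a self-adjoint direction $H$ is $\Tr(f'(X)\,\mathrm dP[H])$. It has the form $\Tr(JH)$ with $\|J\|\le Q$. In an eigenbasis of $X$, with eigenvalues $\lambda_a$, the second derivative is
\[
\Tr\big(f'(X)\,\mathrm d^2P[H,H]\big)+\sum_{a,b}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}\,\big|\mathrm dP[H]_{ab}\big|^2,
\]
where the quotient is $f''(\lambda_a)$ if $\lambda_a=\lambda_b$. Its modulus is at most $Q\|H\|_2^2$. Regard $F$ as a function of $(\xi_i)$. By \eqref{cond_v},
\[
|\partial_iF|\le Q\|B_i\|_1,\qquad|\nabla F|\le Q\sqrt d\,\eps,\qquad\|\nabla^2F\|\le Q\eps^2.
\]
Apply Lemma~\ref{lem_Ch}, with $c_2=0$ in the Gaussian case. If $\V[F]>0$, the law of $F$ is within
\begin{equation}\label{eq_tv}
C\sqrt d\,\eps(\eps^2+\rho)/\V[F]
\end{equation}
of the normal law with its own mean and variance. For a countable sum we apply this to the partial sums, which satisfy the same hypotheses. The corresponding statistics converge to $F$ in $L^2$, and the total variation distance is lower semicontinuous.

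Write $\mu=\mu_K^\Box(f)$, $\sigma^2=\Var_K^\Box(f)$ and $\Delta=\sqrt d\,\eps(\eps^2+\rho)/\sigma^2$. Our choice of $K$ gives $d^2\eps^{K+1}\le\eps^3$. By Theorem~\ref{thm_main} with $r=1$ and $r=2$,
\begin{equation}\label{eq_mv}
|\E F-\mu|\le C\eps^3/d,\qquad|\V[F]-\sigma^2|\le C\eps^3,\qquad\sigma\le Cd.
\end{equation}
Hence $|\E F-\mu|/\sigma$ and $|\V[F]/\sigma^2-1|$ are both at most $C\Delta$. We may assume that $\Delta$ is small, so that $\V[F]\geq\sigma^2/2$. Then \eqref{eq_tv} is $O(\Delta)$. So is the distance between the normal laws with parameters $(\E F,\V[F])$ and $(\mu,\sigma^2)$.
\end{proof}

For compound Wishart matrices two terms of the genus expansion give the centering \cite{Ha}. In the present generality no fixed order does.

\begin{prop}\label{prop_needed}
For every $K$ there are $\delta>0$, a polynomial $f$, and a sequence of Gaussian models of type $(1,\eps)$ with $\eps\le d^{-\delta}$, such that
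\[
\big(\E\Tr f(X)-\mu_K^\Box(f)\big)\big/\sqrt{\V[\Tr f(X)]}\longrightarrow\infty.
\]
\end{prop}

\begin{proof}
Choose $k$ with $2k>K$, and let $f(x)=x^{4k}$. Let $X=W$ be the direct sum of $N=n^{4k}$ independent $n\times n$ GUE matrices, normalized by $\E W^2=1$. Then $d=n^{4k+1}$ and $\eps=O(n^{-1/2})$. Also $\V[\Tr f(X)]=O(N)$, since each block contributes a bounded variance.

Every pairing of $[4k]$ makes a positive contribution to $\E\Tr f(X)$. By Definition~\ref{def_nu}, $\mu_K^\Box(f)$ omits the pairings whose skeleton has order above $K$. The word $a_1b_1a_1b_1\cdots a_kb_ka_kb_k$ is a skeleton, and its order is at least $2k$ by \eqref{eq_two} and \eqref{eq_super}. It has genus $k$, so it contributes $Nn^{1-2k}$. The ratio is therefore at least a constant times $\sqrt N\,n^{1-2k}=n$.
\end{proof}

\section{Application to 2D ARMA models}

Let $(\xi_t)_{t\in\Z^2}$ be i.i.d.\ variables in $\mathcal L(c)$. If the autoregressive polynomial of a 2D ARMA model has no zero on the torus $|z_1|=|z_2|=1$, the model has the stationary solution
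\[
y_t=\sum_{s\in\Z^2}\psi_{t-s}\,\xi_s,\qquad\psi\in\ell^1(\Z^2).
\]
We assume $\psi\neq0$ and rescale so that $\sum_s|\psi_s|\le1$.

Take $N$ pairwise disjoint $n\times n$ squares in $\Z^2$, for example the tiles of one large image. Let $y^{(1)},\dots,y^{(N)}$ be the matrices of values of $y$ on these squares. They need not be independent. We test the model by the pooled singular value statistic
\[
F=2\sum_{j=1}^N\Tr f\big(y^{(j)T}y^{(j)}/n\big)=\Tr f(W^2),\qquad
W=\frac1{\sqrt n}\bigoplus_{j=1}^N\begin{pmatrix}0&y^{(j)}\\y^{(j)T}&0\end{pmatrix}.
\]
An error in the centering of one tile is multiplied by $N$, while the fluctuations typically grow like $\sqrt N$. So more tiles call for a higher order.

\begin{thm}\label{thm_arma}
Fix $A>0$, $K\geq6A+8$ and a tempered $f$. For all large $n$ and all $N\le n^A$ with $\Var_K^\Box(f)>0$, the FDE Z-score of $X=W^2$ satisfies
\[
d_{\mathrm{TV}}\big(\mathcal Z_K^\Box(f),\mathrm{Normal}(0,1)\big)\le\frac{C\sqrt{N/n}}{\Var_K^\Box(f)}.
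\]
If the noise is Gaussian and $f(x)=x^\ell$ with $\ell\geq1$, then $\Var_K^\Box(f)\geq N/C$ for large $n$, and the distance is at most $C/(n\sqrt N)$. The constant $C$ depends only on $A,K,c,f$ and $\psi$.
\end{thm}

\begin{proof}
We have $d=2Nn$ and $W=\sum_s\xi_sB_s$ with deterministic $B_s$. The covariance matrix of the values of $y$ at distinct sites has norm at most $(\sum|\psi_s|)^2\le1$. It follows that $\|\E W^2\|\le1$ and $\E|\Tr WH|^2\le2\|H\|_2^2/n$. The variables in $\mathcal L(c)$ are uniformly subgaussian, so $X$ has type $(2,\eps)$ with $\eps=Cn^{-1/2}$. The trace norm of a matrix is at most the sum of the moduli of its entries, so $\rho\le2n^{-1/2}$. For large $n$ we have $\eps\le d^{-\delta}$ with $\delta=1/(3A+3)$. Theorem~\ref{thm_Z} gives the first claim.

In the Gaussian case, write the observed values as a linear image of a standard normal vector $\gamma\in\R^{Nn^2}$. Then $F$ is homogeneous of degree $2\ell$ in $\gamma$, and integration by parts gives $\mathrm{Cov}(F,|\gamma|^2)=2\ell\,\E F$. By Jensen's inequality $\E F\geq d\,(\sum\psi_s^2)^\ell$. By the Cauchy--Schwarz inequality,
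\[
\V[F]\geq\frac{(2\ell\,\E F)^2}{2Nn^2}\geq8\ell^2\Big(\sum_s\psi_s^2\Big)^{2\ell}N.
\]
As in \eqref{eq_mv}, $|\V[F]-\Var_K^\Box(f)|\le C\eps^3$, which gives the lower bound. The last claim is Theorem~\ref{thm_Z} with $\rho=0$.
\end{proof}

\section{Conclusion}

For the models of Definition~\ref{def_model}, the FDE is the first term of a complete asymptotic expansion. The later terms are computed from the FDE and finitely many cumulant tensors, and their size is controlled by $\eps$ alone. This supplies the centering and the scale of a Z-score whenever $\eps$ is polynomially small in the dimension.

Two questions remain. The order of a skeleton gives an upper bound for its size, and we have not determined the best exponent for each skeleton. Also, Theorem~\ref{thm_Z} needs smooth linear noise, although Theorem~\ref{thm_main} does not, and it would be useful to have the normal approximation for general independent summands.

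\end{document}
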